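\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb,mathtools,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Gsn}{\mathcal{N}}
\newcommand{\SE}{\mathcal{S}}
\newcommand{\grad}{\nabla}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\TV}{\operatorname{TV}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\title{Convergent Privacy Loss of Noisy Stochastic Gradient Descent\\
under a Poincar\'e Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the privacy loss of the last iterate of noisy stochastic gradient
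descent on $\R^d$, uniformly in the number of iterations, when the empirical risk
is smooth and its Gibbs measure satisfies a Poincar\'e inequality with constant
$\lambda$. Convexity, dissipativity and projections are not needed. For $n$
records and gradient sensitivity $G$, the R\'enyi divergence of order $\alpha$
between the outputs on neighboring datasets is at all times at most of the order
of the cost of one mixing time, and after mixing it is
$\mathcal{O}(\alpha G^2\lambda/n^2)$. The step size is not tied to the desired
privacy level, and it can be as large as $\widetilde{\Theta}(d^{-1/2})$. We show
that both privacy bounds and the exponent $1/2$ are optimal. As a consequence, the
generalization error is $\mathcal{O}(1/n)$ uniformly in time, with polynomial
constants. The main step is a contraction of the algorithm in the Chi-squared
norm of the Gibbs measure, which is not its stationary law. This contraction also
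shows that the Langevin algorithm converges exponentially fast to its biased
limit, without any isoperimetric assumption on that limit.
\end{abstract}

\section{Introduction}\label{sec:intro}
We ask how much can be learned about one record of a dataset
$S=(z_1,\dots,z_n)$ from the last iterate of noisy stochastic gradient descent
(noisy SGD),
\begin{equation}\label{eq:sgd}
 x_{k+1}=x_k-\frac{\eta}{b}\sum_{i\in I_k}\grad\ell(x_k;z_i)+\sqrt{2\eta}\,W_k .
\end{equation}
Here $\ell$ is the loss, into which we absorb the inverse temperature and any
regularizer. The batches $I_k$ are uniform subsets of $\{1,\dots,n\}$ of size
$b$, the $W_k$ are standard Gaussian vectors in $\R^d$, and all of these are
independent. As the step size $\eta$ tends to zero, \eqref{eq:sgd} approaches the
Langevin diffusion
\begin{equation}\label{eq:ld}
 dX_t=-\grad f_S(X_t)\,dt+\sqrt2\,dB_t,\qquad
 f_S=\frac1n\sum_{i=1}^n\ell(\cdot\,;z_i),
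\end{equation}
whose stationary law is the Gibbs measure $\nu_S\propto e^{-f_S}$.

Let $\rho_k$ and $\rho_k'$ be the laws of $x_k$ on two datasets $S,S'$ that
differ in one record, with a common initial law $\rho_0$. Privacy loss is
measured by their R\'enyi divergence \cite{Mir17},
\[
 R_\alpha(\rho|\rho')=\frac1{\alpha-1}\log\int\Big(\frac{d\rho}{d\rho'}\Big)^{\alpha}d\rho',
 \qquad\alpha>1 .
\]
If replacing a record changes its gradient by at most $G$, the composition
theorem gives
\begin{equation}\label{eq:comp}
 R_\alpha(\rho_k|\rho_k')\lesssim\frac{\alpha G^2}{n^2}\times k\eta
\end{equation}
for a range of orders $\alpha$ \cite{ACG16,MTZ19}. This bound diverges with $k$,
because it pays for the release of every iterate. When only $x_k$ is released,
the privacy loss stays bounded for strongly convex losses \cite{CYS21,YS22} and
for convex losses on a bounded domain \cite{AT22}. It can diverge for general
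non-convex losses, and Altschuler and Talwar \cite{AT22} asked which structural
assumptions could replace convexity.

The natural candidate is isoperimetry. A probability measure $\nu$ satisfies a
Poincar\'e inequality with constant $\lambda$ if
\begin{equation}\label{eq:PI}\tag{PI}
 \Var_\nu(\phi)\le\lambda\int\norm{\grad\phi}^2d\nu\qquad\text{for all smooth }\phi .
\end{equation}
This condition is weaker than the logarithmic Sobolev inequality (LSI). It holds
for every log-concave measure, it survives bounded perturbations of the
potential, and it says exactly that the diffusion \eqref{eq:ld} relaxes in
$L^2(\nu)$ in time $\lambda$. The difficulty is that the known isoperimetric
route to a convergent privacy bound requires an LSI for the \emph{iterates}
\cite{CYS21,YS22}, which is not the same as an inequality for $\nu_S$. Dadi and
Cevher \cite{DC25} verified such an LSI for dissipative losses, while under an
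LSI for $\nu_S$ alone they control only the KL divergence. One can instead
compare each of $\rho_k,\rho_k'$ with its Gibbs measure \cite{GT20}. The
discretization bias is then added to the privacy loss, so the bound does not
vanish as $n\to\infty$ at a fixed step size.

We show that \ref{eq:PI} for the Gibbs measure suffices, and we determine the
resulting privacy loss. Our contributions are the following.
\begin{itemize}[noitemsep,leftmargin=.5cm]
\item For smooth $f_S$ satisfying \ref{eq:PI} and any batch size, we prove that
 \[
  \sup_{k\ge0}R_\alpha(\rho_k|\rho_k')\lesssim\frac{\alpha G^2}{n^2}\times\lambda K,
  \qquad\quad
  R_\alpha(\rho_k|\rho_k')\lesssim\frac{\alpha G^2}{n^2}\times\lambda
  \quad\text{for }k\eta\gtrsim\lambda K,
 \]
 for an explicit range of $\alpha$. Here $K$ measures the initial R\'enyi
 divergence from the Gibbs measure, so that $\lambda K$ bounds the mixing time of
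 \eqref{eq:ld}.
\item We deduce that the generalization error is
 $\mathcal{O}(G\sqrt{\lambda K}/n)$ at all times, and
 $\mathcal{O}(G\sqrt\lambda/n)$ after mixing.
\item We prove that noisy SGD converges to its own stationary law at the rate
 $e^{-k\eta/(10\lambda)}$. For $b=n$, Vempala and Wibisono \cite{VW19} obtained
 exponential convergence by assuming that this stationary law is isoperimetric.
 We need no assumption on it.
\item These results hold for step sizes up to $d^{-1/2}$, ignoring logarithms and
 the other parameters. We show by example that the privacy bound fails for larger
 step sizes, and that neither $\lambda K$ nor $\lambda$ can be improved.
\end{itemize}

The proof has two parts. We first show that the algorithm contracts
\emph{differences} of laws in $L^2(\nu_S)$, so that the discretization bias
cancels. We then combine this with composition over the most recent steps. In
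both parts we bound a high moment of a density ratio crudely, and use that bound
through H\"older's inequality inside a sharp low-order estimate. Erdogdu,
Hosseinzadeh and Zhang \cite{EHZ22} used this device for the sampling error of
Langevin Monte Carlo. Section~\ref{sec:motive} explains the argument and states
its key lemmas. The main results are in Section~\ref{sec:main}, examples are in
Section~\ref{sec:examples}, and open questions are in Section~\ref{sec:con}. The
remaining proofs are in the Appendix.

\medskip\noindent\textbf{Related work.}
Convergent privacy bounds for non-convex losses on a bounded domain appear in
\cite{AD23,CL25}; they depend on the diameter of the domain. Generalization
bounds for \eqref{eq:sgd} that grow with time go back to \cite{MWZZ18}.
Time-uniform bounds are known for bounded losses with weight decay \cite{LLQ20}
and for dissipative losses \cite{FR21,ZGRS23,FF23,DC25}. Their constants come
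from perturbation, coupling or Lyapunov arguments, and they can be exponentially
large even when $\lambda$ is moderate. The mixing time of the Langevin algorithm
to its biased limit was determined for convex potentials in \cite{AT23}.
Guarantees under \ref{eq:PI} for the distance to the Gibbs measure are given in
\cite{CEL22}. Negrea and Rosenthal \cite{NR21} transfer a spectral gap to a
perturbed kernel when the perturbation is small in operator norm compared with
the gap. In Lemma~\ref{lem:energy}, only the \emph{square} of the perturbation
has to be small compared with the gap. Pedrotti and Whalley \cite{PW26} showed
that step sizes of order $d^{-1/2}$ give a small Wasserstein bias for strongly
convex potentials, without third derivatives. Our local estimate is a R\'enyi
bound with the same scaling. It uses the forward--backward martingale
decomposition of Lyons and Zheng \cite{LZ88}, and it turns coupling errors into
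divergences through the Harnack inequality \cite{Wan97}, in the spirit of
\cite{AC24}.

\medskip\noindent\textbf{Notation.}
The letters $c,C$ denote positive absolute constants that may change from line to
line. We write $f=f_S$ and $\nu=\nu_S$. The transition kernels of \eqref{eq:sgd}
and \eqref{eq:ld} are $P$ and $Q_t$, and a prime marks the same objects for $S'$.
Kernels act on functions as $P\phi$ and on measures as $\mu P$. The norm of
$L^2(\nu)$ is $\norm{\cdot}_\nu$, and for a signed measure we put
$\norm{\mu}_\nu=\norm{d\mu/d\nu}_\nu$. Thus
$\norm{\rho}_\nu^2=1+\chi^2(\rho|\nu)=e^{R_2(\rho|\nu)}$ for a probability
measure $\rho$. We also write
$N_q(\rho|\rho')=\norm{d\rho/d\rho'}_{L^q(\rho')}$, and we recall that $N_q^q$ is
jointly convex in $(\rho,\rho')$.

\section{Forgetting and Composition: Motivation and Assumption}\label{sec:motive}
Consider a hybrid run that uses $S'$ at first and switches to $S$ for its last
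$l$ steps. By composition, its output differs from $\rho_k'$ by the cost of $l$
steps. If the algorithm forgets its past, the same output is also close to
$\rho_k$. In \cite{AT22}, forgetting comes from the contractivity of convex
gradient steps. We have to extract it from \ref{eq:PI}. The following example
indicates how large $l$ must be.

\medskip\noindent\textbf{Motivating Example.}
Let $d=1$ and $b=n$. Let $f$ be a smoothed version of $|x|$, so that
$\lambda=\mathcal O(1)$, and let $f_{S'}(x)=f(x)-Gx/n$. Start from
$\Gsn(R,1)$ with $R$ large, so that $R_2(\rho_0|\nu)\approx R$. Up to time
$t=k\eta\approx R$, both runs are Gaussian random walks moving towards the
origin. Their means differ by $Gt/n$ and their variance is about $2t$, so
\eqref{eq:comp} is tight. Soon afterwards both runs settle near the origin, and
the divergence falls to order $\alpha G^2/n^2$. The privacy loss therefore rises
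for one mixing time and then drops to a level set by the relaxation time. We will
show that this is the worst possible behavior.

\begin{assumption}\label{as:all}
The loss satisfies $\norm{\grad\ell(x;z)-\grad\ell(x;z')}\le G$ for all
$x,z,z'$. For each of the two neighboring datasets, the empirical risk has an
$L$-Lipschitz gradient and its Gibbs measure satisfies \ref{eq:PI} with constant
$\lambda$. We set $\kappa\coloneqq\lambda L$ and assume $\kappa\ge1$, increasing
$L$ if necessary.
\end{assumption}
The first condition does not restrict a regularizer that is common to all
records. We define
\[
 K\coloneqq1+R_2(\rho_0|\nu)\vee R_2(\rho_0|\nu'),\qquad
 D\coloneqq d+\log\kappa,\qquad
 \sigma^2\coloneqq\frac{G^2}{b}\,\mathbf 1_{\{b<n\}},
\]
and we require that the step size satisfy
\begin{equation}\label{eq:step}
 \omega\coloneqq\big(\eta^2L^2D+\eta\sigma^2\big)
 \log^2\Big(2+\frac1{\eta L}\Big)\le\frac{c_0}{\kappa},
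\end{equation}
where $c_0$ is a sufficiently small absolute constant. Up to logarithms, this
reads $\eta\lesssim\frac1{L\sqrt{\kappa d}}\wedge\frac1{\kappa\sigma^2}$. We
group the iterations into blocks of $m\coloneqq\lfloor1/(10\eta L)\rfloor$ steps,
so that $\frac1{20L}\le m\eta\le\frac1{10L}$.

\medskip\noindent\textbf{Forgetting.}
Within a block, the algorithm is close to the diffusion from every starting point
at which the gradient is not too large.

\begin{lemma}\label{lem:local}
Under Assumption~\ref{as:all} and \eqref{eq:step}, for every $x\in\R^d$,
$1\le j\le m$ and $s=j\eta$,
\[
 N_4\big(\delta_xP^j\,\big|\,\delta_xQ_s\big)
 \le\exp\Big(C\omega\Big(1+\frac{s\norm{\grad f(x)}^2}{D}\Big)\Big).
\]
\end{lemma}
The proof is in Appendix~\ref{sec:tech}. The next lemma turns this pointwise
estimate into an operator inequality. Its error term is proportional to
$\norm\phi_\nu^2$, which is the reason that no bias appears in our results.

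\begin{lemma}\label{lem:energy}
Under Assumption~\ref{as:all} and \eqref{eq:step}, for $1\le j\le m$ and
$\phi\in L^2(\nu)$,
\[
 \norm{P^j\phi}_\nu^2\le\Big(\frac12+\frac1{200\kappa}\Big)\norm\phi_\nu^2
 +\frac12\norm{Q_{j\eta}\phi}_\nu^2 .
\]
\end{lemma}
\begin{proof}
We may assume that $\phi$ is bounded. Write $s=j\eta$, $Q=Q_s$ and
$V(x)=s\norm{\grad f(x)}^2$, and let $N(x)$ be the left-hand side in
Lemma~\ref{lem:local}.

Suppose first that $V(x)\le1000D$. Then
$\chi^2\coloneqq\chi^2(\delta_xP^j|\delta_xQ)\le N(x)^2-1\le C\omega$. The
difference $P^j\phi(x)-Q\phi(x)$ is the covariance under $\delta_xQ$ of $\phi$
and the density ratio. With $v=Q(\phi^2)-(Q\phi)^2$, two applications of the
Cauchy--Schwarz inequality give
\[
 (P^j\phi)^2\le\big(|Q\phi|+\chi\sqrt v\big)^2
 \le(1+2\chi^2)\Big((Q\phi)^2+\frac v2\Big)
 =(1+2\chi^2)\,\frac{(Q\phi)^2+Q(\phi^2)}2
\]
at the point $x$. Since $\nu Q=\nu$, this region contributes at most
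$\frac12\norm{Q\phi}_\nu^2+(\frac12+C\omega)\norm\phi_\nu^2$. For small $c_0$ we
have $C\omega\le1/(400\kappa)$.

Suppose next that $V=V(x)>1000D$, and let $y=x-\frac s{12}\grad f(x)$. We use
H\"older's inequality twice, and then Lemma~\ref{lem:harnack}, to get
\[
 (P^j\phi(x))^2\le N(x)^2\big(Q|\phi|^{4/3}(x)\big)^{3/2}
 \le N(x)^2\,N_3(\delta_xQ|\delta_yQ)^{3/2}\,Q(\phi^2)(y)
 \le N(x)^2e^{V/48}\,Q(\phi^2)(y).
\]
For small $c_0$ we have $N(x)^2\le2e^{V/96}$. Smoothness gives
$f(y)\le f(x)-V/24$. Hence
\[
 (P^j\phi(x))^2\,\nu(x)\le2e^{-V/96}\,Q(\phi^2)(y)\,\nu(y).
\]
The map $x\mapsto y$ is a bi-Lipschitz bijection with Jacobian at least
$(1-sL/12)^d\ge e^{-d}$. The second region therefore contributes at most
$2e^{d-10D}\norm\phi_\nu^2\le\norm\phi_\nu^2/(400\kappa)$.
\end{proof}

\noindent\textbf{Composition.}
For the most recent steps we use the standard analysis of the subsampled Gaussian
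mechanism \cite{ACG16,MTZ19}. We also need a centered moment, so we include a
proof in Appendix~\ref{sec:tech}.

\begin{lemma}\label{lem:comp}
Let $\mu$ be a probability measure and $l\ge1$. Put
$w=d(\mu P^l)/d(\mu P'^{\,l})$ and $t=l\eta G^2/n^2$. If
$8\le a\le b/(G\sqrt\eta)$, then under $\mu P'^{\,l}$,
\[
 \E[w^a]\le e^{Ca^2t}\qquad\text{and}\qquad
 \E\big[|w-1|^8\big]^{1/8}\le C\sqrt t\,e^{Ct}.
\]
\end{lemma}

\section{Main Results}\label{sec:main}
We begin with the contraction that follows from Lemma~\ref{lem:energy}.

\begin{theorem}\label{thm:forget}
Let Assumption~\ref{as:all} and \eqref{eq:step} hold. For all probability
measures $\mu_1,\mu_2$ with densities in $L^2(\nu)$ and all $k\ge0$,
\begin{align}
 \norm{\mu_1P^k-\mu_2P^k}_\nu&\le2e^{-k\eta/(10\lambda)}\norm{\mu_1-\mu_2}_\nu,
 \label{eq:forget}\\
 \norm{\mu_1P^k}_\nu^2&\le3\max\big\{1,\;e^{-k\eta/(20\lambda)}\norm{\mu_1}_\nu^2\big\}.
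 \label{eq:warm}
\end{align}
Consequently, noisy SGD has a unique stationary law $\nu_\eta$, and for
$\delta\in(0,1)$ we have $\TV(\rho_k,\nu_\eta)\le\delta$ whenever
$k\eta\ge C\lambda(K+\log(1/\delta))$.
\end{theorem}
The rate in \eqref{eq:forget} is that of the diffusion, up to an absolute
constant, and the step size does not depend on $\delta$. Our main result is the
following privacy bound.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:all} and \eqref{eq:step} hold. There are absolute
constants $c_1,C$ such that, if
\begin{equation}\label{eq:alpha}
 2\le\alpha\le c_1\min\Big\{\frac n{G\sqrt\lambda},\;\frac b{G\sqrt\eta}\Big\},
\end{equation}
then
\[
 R_\alpha(\rho_k|\rho_k')\le\frac{C\alpha G^2}{n^2}\times
 \begin{cases}
  \min\{k\eta,\;\lambda K\}&\text{for all }k\ge0,\\
  \lambda&\text{for }k\eta\ge320\lambda K .
 \end{cases}
\]
\end{theorem}
If Assumption~\ref{as:all} holds for all pairs of neighbors, with a common bound
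on $K$, this is a R\'enyi differential privacy guarantee for the last iterate.
Orders below $2$ are covered by monotonicity. The second restriction in
\eqref{eq:alpha} is the usual one for amplification by subsampling. The first is
needed even for exact sampling under \ref{eq:PI}: the two Gibbs measures of the
motivating example have $R_\alpha(\nu|\nu')=\infty$ once $\alpha\ge1+n/G$.

For a Gaussian start, $K$ is nearly linear in the dimension. Let
$\rho_0=\Gsn(0,I/(2L))$. The covariance of $\nu$ is at most $\lambda I$, so the
Gaussian entropy bound gives
$\log\int e^{-f}\le-\min f+\frac d2\log(2\pi e\lambda)$. Smoothness gives
$f(x)\le f(0)+(f(0)-\min f)+L\norm x^2$. Therefore
\[
 R_2(\rho_0|\nu)\le\sup_x\log\frac{\rho_0(x)}{\nu(x)}
 \le2\big(f(0)-\min f\big)+\frac d2\log(2e\kappa).
\]

\begin{corollary}\label{cor:gen}
Suppose that Assumption~\ref{as:all} and \eqref{eq:step} hold for all pairs of
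neighbors, with common constants and a common bound $K$. Let the records be
i.i.d. For any test loss with values in $[0,1]$, the expected difference between
the population risk and the empirical risk of $x_k$ is at most
$CG\sqrt{\lambda K}/n$ in absolute value for all $k$. It is at most
$CG\sqrt\lambda/n$ for $k\eta\ge320\lambda K$.
\end{corollary}
\begin{proof}
The claim is trivial unless $n\ge2G\sqrt\lambda/c_1$. In that case $\alpha=2$
satisfies \eqref{eq:alpha}. This follows from $\eta\le\lambda$ if $b=n$, and from
\eqref{eq:step} with $c_0$ small if $b<n$. By uniform stability \cite{BE02}, the
expected difference is at most the supremum of $\TV(\rho_k,\rho_k')$ over
neighbors. Pinsker's inequality bounds this by $\sqrt{R_2(\rho_k|\rho_k')/2}$.
\end{proof}

\subsection{Optimality of the bounds and of the step size}
The following instances satisfy Assumption~\ref{as:all} and use full batches.

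\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ for which the following hold.
\begin{enumerate}[label=(\roman*),noitemsep]
\item For all $\lambda,G,n$, there is an instance with $d=\kappa=1$ such that
 $R_\alpha(\rho_k|\rho_k')\ge\alpha G^2\lambda/(11n^2)$ whenever
 $\eta\le\lambda\le k\eta$.
\item For all large $R$, there is an instance with $d=1$, $\lambda,L\le C$,
 $K\le CR$ and $G/n\le C/\sqrt R$ such that
 $\sup_k\TV(\rho_k,\rho_k')\ge1/2$ for every $\eta\le1$.
\item For all large $d$ and all $\eta$ with $C\sqrt{(\log d)/d}\le\eta\le1$,
 there is an instance in dimension $d+1$ with $\lambda,L,K\le C$ and
 $G/n\le C/(\eta\sqrt d)$ such that $\sup_k\TV(\rho_k,\rho_k')\ge1/2$.
\end{enumerate}
\end{theorem}
Note that $\TV\ge1/2$ implies $R_2\ge1/2$. Parts (i) and (ii) thus show that the
two bounds of Theorem~\ref{thm:main} are attained up to constants. In part (iii),
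the bound of Theorem~\ref{thm:main} would be $\mathcal O(1/(\eta^2d))=o(1)$. The
dependence on $d$ in \eqref{eq:step} is therefore optimal up to logarithms. The
reason is that a larger step moves the iterates into a region that has negligible
Gibbs mass, and \ref{eq:PI} allows the potential to have a long flat direction
there.

\section{Examples}\label{sec:examples}
For a privacy guarantee, $\lambda$ must be bounded uniformly over datasets. We
describe some cases in which such a bound is available.

\subsection{Convex losses without projection}
Every log-concave measure satisfies \ref{eq:PI} with
$\lambda\le C(\E\norm{x-x_\circ})^2$ for any point $x_\circ$
\cite{KLS95,Bob99}. Theorem~\ref{thm:main} therefore applies to convex losses on
all of $\R^d$, without strong convexity.

\textbf{Ex: Logistic regression with a Lipschitz regularizer.}
For $z=(v,y)$ with $\norm v\le1$ and $y=\pm1$, let
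\[
 \ell(x;z)=\beta\log\big(1+e^{-y\langle v,x\rangle}\big)+\theta\sqrt{1+\norm x^2}.
\]
Then $G=2\beta$ and $L=\beta/4+\theta$. Convexity and integration by parts give
$\E_\nu f\le f(0)+\E_\nu\langle\grad f(x),x\rangle=f(0)+d$. Since
$f\ge\theta\norm x$, we get $\lambda\le C(d+\beta+\theta)^2/\theta^2$ for every
dataset. The Gibbs measure has exponential tails, so it satisfies no LSI.

\subsection{Non-convex losses}
Adding a function of oscillation $A$ to the potential multiplies $\lambda$ by at
most $e^A$ \cite{HS87}. Hence the previous example may be perturbed by any
bounded, Lipschitz and smooth non-convex loss. More generally, \ref{eq:PI} holds
whenever $\langle\grad f(x),x\rangle\ge\theta\norm x$ outside a ball
\cite{BBCG08}. This includes all dissipative potentials. These criteria can give
large constants. Theorem~\ref{thm:main} depends only on the true Poincar\'e
constant, so any better estimate for a particular model improves the privacy
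bound directly.

\section{Conclusion}\label{sec:con}
We showed that a Poincar\'e inequality for the Gibbs measure makes the privacy
loss and the generalization error of noisy SGD bounded in time. The bounds are
tight, and they hold up to the optimal step size scaling in the dimension.
Several questions remain.
\begin{itemize}[noitemsep,leftmargin=.3in]
\item We did not show that the dependence on $\kappa$ and $\sigma$ in
 \eqref{eq:step} is optimal, and a logarithmic gap remains in $d$.
\item Under an LSI the diffusion mixes in time $\lambda\log K$. We expect the peak
 privacy loss to improve accordingly, but our proof does not use
 hypercontractivity.
\item If gradient clipping is active, the mean update need not be a gradient.
 Our comparison with the Langevin diffusion does not cover that case.
\end{itemize}

\appendix
\section{Proofs of the Main Results}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:forget}]
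By Lemma~\ref{lem:energy}, $P^j$ is a bounded operator on $L^2(\nu)$ with squared
norm at most $1.005$ for $j\le m$. Its adjoint maps the $\nu$-density of a signed
measure $\mu$ to that of $\mu P^j$. Let $h$ and $g$ be the densities of $\mu$ and
$\mu P^m$. Then
\begin{equation}\label{eq:dual}
 \norm g_\nu^2=\int h\,(P^mg)\,d\nu\le\norm h_\nu\norm{P^mg}_\nu .
\end{equation}
By \ref{eq:PI},
$\Var_\nu(Q_{m\eta}g)\le e^{-2m\eta/\lambda}\Var_\nu(g)
\le(1-\frac1{20\kappa})\Var_\nu(g)$.

If $\mu$ has total mass zero, then $\int g\,d\nu=0$, and Lemma~\ref{lem:energy}
gives $\norm{P^mg}_\nu^2\le(1-\frac1{50\kappa})\norm g_\nu^2$. Since
$1/\kappa\ge10m\eta/\lambda$, \eqref{eq:dual} yields
$\norm g_\nu\le e^{-m\eta/(10\lambda)}\norm h_\nu$.

If $\mu$ is a probability measure and $\norm g_\nu^2\ge2$, then
$\Var_\nu(g)\ge\norm g_\nu^2/2$. Hence
$\norm{Q_{m\eta}g}_\nu^2\le(1-\frac1{40\kappa})\norm g_\nu^2$, and
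Lemma~\ref{lem:energy} gives
$\norm{P^mg}_\nu^2\le(1-\frac3{400\kappa})\norm g_\nu^2$. By \eqref{eq:dual},
every probability measure $\mu$ therefore satisfies
$\norm g_\nu^2\le\max\{2,\,e^{-m\eta/(20\lambda)}\norm h_\nu^2\}$.

We iterate these two bounds over complete blocks, and use the operator norm bound
for the remaining steps. As $m\eta/\lambda\le1/10$, this proves \eqref{eq:forget}
and \eqref{eq:warm}. Taking $\mu_2=\mu_1P$ shows that $\mu_1P^k$ converges in
$\norm\cdot_\nu$ to a stationary law $\nu_\eta$, and $\norm{\nu_\eta}_\nu^2\le3$.
It is unique because $P$ has a positive density. The last claim follows from
\eqref{eq:forget} and $2\TV(\rho_k,\nu_\eta)\le\norm{\rho_k-\nu_\eta}_\nu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The bound involving $k\eta$ follows from Lemma~\ref{lem:comp} with $a=4\alpha$
and from $R_\alpha\le R_{4\alpha}$. For the other two bounds, assume $K<\infty$
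and fix $k$. Put $K_*=1$ if $k\eta\ge320\lambda K$, and $K_*=K$ otherwise. Let
$\eps=G\sqrt\lambda/n$, so that $\alpha\eps\le c_1$. We must show that
$R_\alpha(\rho_k|\rho_k')\le C\alpha\eps^2K_*$.

Let $M=\lceil\lambda/\eta\rceil$, so that $\lambda\le M\eta\le2\lambda$. For
integers $\tau\ge0$, define
\[
 l_\tau=\min\{\tau M,k\},\qquad
 r_\tau=\frac{d(\rho'_{k-l_\tau}P^{l_\tau})}{d\rho_k'},\qquad
 r=\frac{d\rho_k}{d\rho_k'} .
\]
Then $r_0=1$, and $r_\tau=r$ once $\tau M\ge k$. In this proof, $\E$, $\mathbb P$
and $\norm\cdot_p$ refer to $\rho_k'$. Lemma~\ref{lem:comp} gives
\begin{equation}\label{eq:recent}
 \E[r_\tau^{4\alpha}]\le e^{C\alpha^2\eps^2\tau},\qquad
 \norm{r_\tau-1}_8\le C\eps\sqrt\tau\,e^{C\eps^2\tau}.
\end{equation}

\emph{Step 1: early steps are forgotten.} We claim that
\begin{equation}\label{eq:old}
 \norm{r_{\tau+1}-r_\tau}_1\le C\eps\,e^{K_*-\tau/80}.
\end{equation}
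We may assume $\tau M<k$. Let $\mu=\rho'_{k-\tau M}$ and
$H=\norm\mu_{\nu'}^2$. The left-hand side of \eqref{eq:old} is the total
variation norm of $\Delta P^{\tau M}$, where
\[
 \Delta=\rho'_{k-l_{\tau+1}}P^{\,l_{\tau+1}-l_\tau}-\mu=(w-1)\mu .
\]
By Lemma~\ref{lem:comp}, $\norm{w-1}_{L^2(\mu)}\le C\eps$.

The function $\psi=f_S-f_{S'}$ is $(G/n)$-Lipschitz, and
$d\nu'/d\nu=e^{\psi}\int e^{-\psi}d\nu'$. Since $2\eps\le1$,
Lemma~\ref{lem:conc} gives $\int(d\nu'/d\nu)^2d\nu'\le C$. By H\"older's
inequality,
\[
 \int\Big(\frac{d\mu}{d\nu}\Big)^{1/2}d\mu
 =\int\Big(\frac{d\mu}{d\nu'}\Big)^{3/2}\Big(\frac{d\nu'}{d\nu}\Big)^{1/2}d\nu'
 \le CH^{3/4}.
\]
Thus the set $A=\{d\mu/d\nu\le e^{\tau/10}\}$ satisfies
$\mu(A^c)\le CHe^{-\tau/20}$. Split $\Delta=\Delta_1+\Delta_2$ with
\[
 \Delta_1=\mathbf 1_A\Delta-\Delta(A)\nu,\qquad
 \Delta_2=\mathbf 1_{A^c}\Delta-\Delta(A^c)\nu .
\]
The total variation norm of $\Delta_2$ is at most
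$2|\Delta|(A^c)\le C\eps\,\mu(A^c)^{1/2}$, and $P$ does not increase it. The
measure $\Delta_1$ has mass zero, and
\[
 \norm{\Delta_1}_\nu^2\le\int_A(w-1)^2\frac{d\mu}{d\nu}\,d\mu\le C\eps^2e^{\tau/10}.
\]
It is a multiple of a difference of probability measures, so \eqref{eq:forget}
gives $\norm{\Delta_1P^{\tau M}}_\nu\le C\eps e^{-\tau/20}$. Altogether,
\[
 \norm{r_{\tau+1}-r_\tau}_1\le C\eps He^{-\tau/40}.
\]
We now apply \eqref{eq:warm} to the dataset $S'$. It always gives $H\le3e^K$,
which proves \eqref{eq:old} when $K_*=K$. Suppose that $k\eta\ge320\lambda K$. If
$\tau\le k\eta/(4\lambda)$, then $(k-\tau M)\eta\ge k\eta/2\ge20\lambda K$ and so
$H\le3$. Otherwise $\tau\ge80K$, and $He^{-\tau/40}\le3e^{-\tau/80}$. This proves
\eqref{eq:old}.

Summing \eqref{eq:old}, we find an integer $1\le\tau_0\le CK_*$ such that
\begin{equation}\label{eq:old2}
 \norm{r_{\tau+1}-r_\tau}_1\vee\norm{r-r_\tau}_1\le\eps\,e^{-\tau/160}
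 \qquad\text{for all }\tau\ge\tau_0 .
\end{equation}

\emph{Step 2: a crude bound on a high moment.} For an integer $i\ge0$, take
$\tau=\tau_0+480i$. If $r>e^{(i+1)/\alpha}$, then $r_\tau>e^{i/\alpha}$ or
$|r-r_\tau|>1/\alpha$. By Markov's inequality, \eqref{eq:recent} and
\eqref{eq:old2},
\[
 \mathbb P\big(r>e^{(i+1)/\alpha}\big)
 \le e^{C\alpha^2\eps^2\tau-4i}+\alpha\eps\,e^{-\tau/160}
 \le2e^{C\alpha^2\eps^2K_*-3i},
\]
where we used that $c_1$ is small. Therefore
\begin{equation}\label{eq:crude}
 \E\big[(1\vee r)^{2\alpha}\big]
 \le e^2+\sum_{i\ge0}e^{2(i+2)}\,\mathbb P\big(r>e^{(i+1)/\alpha}\big)
 \le Ce^{C\alpha^2\eps^2K_*}.
\end{equation}

\emph{Step 3: a sharp bound on a low moment.} We apply the interpolation
inequality $\norm\cdot_4\le\norm\cdot_1^{1/7}\norm\cdot_8^{6/7}$ to each increment
$r_{\tau+1}-r_\tau$ with $\tau\ge\tau_0$. By \eqref{eq:recent} and
\eqref{eq:old2}, for small $c_1$,
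\begin{equation}\label{eq:sharp}
 \norm{r-1}_4\le\norm{r_{\tau_0}-1}_8
 +C\eps\sum_{\tau\ge\tau_0}\sqrt{\tau+1}\;e^{C\eps^2\tau-\tau/1120}
 \le C\eps\sqrt{K_*}\,e^{C\eps^2K_*}.
\end{equation}

\emph{Step 4: conclusion.} For $\alpha\ge2$, Taylor's theorem gives
\begin{equation}\label{eq:taylor}
 r^\alpha\le1+\alpha(r-1)+\alpha^2(r-1)^2(1\vee r)^\alpha .
\end{equation}
We take expectations and use $\E r=1$. The Cauchy--Schwarz inequality with
\eqref{eq:crude} and \eqref{eq:sharp} yields $\E[r^\alpha]\le1+ye^y\le e^{2y}$,
where $y=C\alpha^2\eps^2K_*$. Taking logarithms and dividing by
$\alpha-1\ge\alpha/2$ completes the proof.
\end{proof}

\subsection{Proofs of the lower bounds}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In all three instances, $\ell(\cdot\,;z)$ equals $f$ minus $z$ times the last
coordinate, with $z\in\{0,G\}$. We take $S=(0,\dots,0)$ and
$S'=(G,0,\dots,0)$. The second run thus has an additional constant drift
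$\gamma=G/n$ in the last coordinate. We use the convex function
$h(t)=\int_0^t\min\{s_+,1\}\,ds$, which satisfies $t-\frac12\le h(t)\le t_+$.

(i) Let $f(x)=x^2/(2\lambda)$ and $\rho_0=\Gsn(0,\lambda)$. The laws
$\rho_k,\rho_k'$ are Gaussian with a common variance $v\le2\lambda$. Their means
differ by $u=\lambda\gamma(1-(1-\eta/\lambda)^k)\ge(1-e^{-1})\lambda\gamma$.
Hence $R_\alpha=\alpha u^2/(2v)\ge\alpha\gamma^2\lambda/11$.

(ii) Let $f(x)=h(x)+h(-x)$, $\rho_0=\Gsn(R,1)$ and $\gamma=20/\sqrt R\le1/2$.
Both Gibbs measures are log-concave with bounded first moment, so
$\lambda\le C$. Their densities are at least $ce^{-2|x|}$, so $K\le CR$. Take
$k=\lceil R/(2\eta)\rceil$ and $t=k\eta$. As long as they exceed $1$, the two
runs are Gaussian random walks with drifts $-1$ and $-1+\gamma$. By Kolmogorov's
inequality, this remains true up to step $k$ with probability $1-\mathcal O(1/R)$.
At step $k$ the walks have variance $1+2t\le R+3$, and their means differ by
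$\gamma t\ge10\sqrt R$. Hence $\TV(\rho_k,\rho_k')\ge1/2$.

(iii) For $(x,y)\in\R^d\times\R$, let
\[
 f(x,y)=\tfrac12\norm x^2+h(y-p)+h(-y-p),\qquad
 p=p(x)=\tfrac14\Big(\sqrt{1+\norm x^2}-\sqrt d\Big),
\]
and let $\rho_0$ be the standard Gaussian law. The gradient and the Hessian of
$p$ have norm at most $1/4$, so $L\le4$.

We first bound $\lambda$ and $K$ for the potential $f-\gamma y$, uniformly over
$0\le\gamma\le1/2$. Write $x=\varrho\,\theta$ with $\varrho=\norm x$. Under the
Gibbs measure, $\theta$ is uniform on the unit sphere and independent of
$(\varrho,y)$. The law of $(\varrho,y)$ is log-concave. Indeed, each of the two
terms involving $h$ becomes convex in $(\varrho,y)$ after adding $\varrho^2/8$,
and $-(d-1)\log\varrho$ is convex. Moreover,
\[
 e^{-3|y|-2|p|}\le e^{-h(y-p)-h(-y-p)+\gamma y}\le e^{|p|+1/2-|y|/2},
\]
and $\E e^{2|p(x)|}\le C$ for a standard Gaussian $x$, by concentration of the
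norm. It follows that $K\le C$, and that
$\E[(\varrho-\sqrt d)^2+y^2]\le C$ under the Gibbs measure. By
\cite{KLS95,Bob99}, the law of $(\varrho,y)$ satisfies \ref{eq:PI} with an
absolute constant. The unit sphere has spectral gap $d-1$. As in \cite{Bob03}, we
conclude that
\[
 \Var(\phi)=\E_\theta\Var_{\varrho,y}(\phi)+\Var_\theta(\E_{\varrho,y}\phi)
 \le\Big(C+\frac{\E\varrho^2}{d-1}\Big)\E\norm{\grad\phi}^2,
\]
so $\lambda\le C$.

Now let $a=\eta\sqrt d\ge C\sqrt{\log d}$. Put
$k_*=\lfloor a^2/(4\cdot10^6\eta)\rfloor\le d$, $t=k_*\eta$ and
$\gamma=10/\sqrt t\le C/a$. The following analysis applies to either run.

Let $\bar x_k$ follow the algorithm for the potential $\frac12\norm x^2$, with
the same start and the same noise as $x_k$. The remaining part of $\grad_xf$ has
norm at most $1/2$, so $\norm{x_k-\bar x_k}\le1/2$ for all $k$. We have
$\bar x_k\sim\Gsn(0,s_k^2I)$ with
$s_k^2=1+(1-(1-\eta)^{2k})\frac\eta{2-\eta}$, and thus $s_k\ge1+\eta/6$ when
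$k\eta\ge1$. For such $k$, the event $\norm{\bar x_k}/s_k\ge\sqrt d-a/20$ implies
$p(x_k)\ge a/50$. By Gaussian concentration and a union bound,
$p(x_k)\ge a/50$ for all $1/\eta\le k\le k_*$, except with probability
$de^{-ca^2}\le0.01$.

Let $\bar y_k$ follow the recursion for $y_k$ with the two terms involving $h$
deleted. It is a Gaussian random walk with drift $0$ or $\gamma$. By Kolmogorov's
inequality, $\max_{k\le k_*}|\bar y_k|\le30\sqrt t\le a/50-2$, except with
probability $0.01$. During the first $\lceil1/\eta\rceil$ steps, the deleted
terms move $y_k$ by at most $2$ in total. They vanish whenever
$|y_k|\le p(x_k)$. By induction, on the two events above,
$|y_k-\bar y_k|\le2$ for all $k\le k_*$. Finally, $\bar y_{k_*}$ has law
$\Gsn(0,1+2t)$ in the first run and $\Gsn(10\sqrt t,1+2t)$ in the second. The
event $\{y_{k_*}>5\sqrt t\}$ shows that $\TV(\rho_{k_*},\rho'_{k_*})\ge1/2$.
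\end{proof}

\section{Main Technical Lemmas}\label{sec:tech}
For a nonnegative random variable $Y$, we write $Y\in\SE(v_1,v_2)$ if
$\E e^{\theta Y}\le e^{\theta v_2}$ for all $0\le\theta\le1/v_1$. By Jensen's
inequality it suffices to check $\theta=1/v_1$. Without any independence,
H\"older's inequality shows that the parameters add when variables are added, and
that each class is closed under averages. For a standard Brownian motion,
$\norm{B_t}^2/t\in\SE(4,2d)$.

Let $e_k$ be the minibatch gradient at step $k$ minus $\grad f(x_k)$. Reveal the
elements of each batch one at a time. This expresses $\sum_{k<l}e_k$ as a
martingale with $lb$ increments of norm at most $G/b$. For $b<n$,
\cite[Theorem~3.5]{Pin94} gives
$\mathbb P(\norm{\sum_{k<l}e_k}\ge t)\le2\exp(-t^2/(2l\sigma^2))$, while $e_k=0$
for $b=n$. In both cases,
\begin{equation}\label{eq:noise}
 \tfrac1l\,\big\lVert{\textstyle\sum_{k<l}}\,e_k\big\rVert^2\in\SE(6\sigma^2,6\sigma^2).
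\end{equation}

We first bound the error of a Riemann sum along the diffusion.

\begin{lemma}\label{lem:quad}
Let $X$ solve \eqref{eq:ld} with $X_0=y$. Let $u=l\eta$ with $1\le l\le m$, and
put
\[
 \Gamma_l=\int_0^u\big(\grad f(X_t)-\grad f(X_{\eta\lfloor t/\eta\rfloor})\big)\,dt .
\]
Then $\norm{\Gamma_l}^2/(\eta^2L^2u)\in\SE\big(C,\;C(d+u\norm{\grad f(y)}^2)\big)$.
\end{lemma}
\begin{proof}
We first replace $X$ by $Y_t=y+\sqrt2B_t$, and call the resulting integral
$\Gamma$. By mollification and Fatou's lemma, we may assume in this step that
$g=\grad f$ is smooth with bounded second derivatives. Its Jacobian satisfies
$\norm{Jg}_{\rm op}\le L$. Let $a(t)=\eta(\lfloor t/\eta\rfloor+1)-t\in(0,\eta]$.
Integration by parts on each interval of length $\eta$ and It\^o's formula give
\[
 \Gamma=\int_0^ua(t)\,d[g(Y_t)]
 =\sqrt2\int_0^ua(t)\,Jg(Y_t)\,dB_t+\int_0^ua(t)\,\Delta g(Y_t)\,dt .
\]
The reversed path $\widehat Y_s=Y_{u-s}$ is a Brownian bridge to $y$. In its own
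filtration it solves
$d\widehat Y_s=\frac{y-\widehat Y_s}{u-s}\,ds+\sqrt2\,d\widehat B_s$ for a
Brownian motion $\widehat B$. Since
$\Gamma=-\int_0^ua(u-s)\,d[g(\widehat Y_s)]$, we also have
\[
 \Gamma=-\sqrt2\int_0^ua(u-s)\,Jg(\widehat Y_s)\,d\widehat B_s
 +\sqrt2\int_0^ua(t)\,Jg(Y_t)\frac{B_t}t\,dt-\int_0^ua(t)\,\Delta g(Y_t)\,dt .
\]
When we add the two identities, the Laplacians cancel. Each of the two stochastic
integrals $U$ satisfies
$\E e^{\langle\xi,U\rangle}\le e^{\eta^2L^2u\norm\xi^2}$ for all $\xi\in\R^d$.
Averaging over $\xi\sim\Gsn(0,2\theta I)$ gives
$\E e^{\theta\norm U^2}\le(1-4\theta\eta^2L^2u)^{-d/2}$. By Jensen's inequality,
the squared norm of the remaining integral is at most
\[
 8\eta^2L^2u\int_0^u\frac{\norm{B_t}^2}t\,\frac{dt}{2\sqrt{ut}},
\]
where $dt/(2\sqrt{ut})$ is a probability measure on $(0,u)$. Hence
$\norm\Gamma^2/(\eta^2L^2u)\in\SE(C,Cd)$.

Let $\Lambda$ be the density of the law of $X$ with respect to that of $Y$ on
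$[0,u]$. We have
$\norm{\grad f(Y_t)}^2\le2\norm{\grad f(y)}^2+4L^2\norm{B_t}^2$ and
$Lu\le1/10$. Lemma~\ref{lem:girsanov} with $p=2$ therefore gives
\[
 \E[\Lambda^2]\le\Big(\E\exp\Big(3\int_0^u\norm{\grad f(Y_t)}^2dt\Big)\Big)^{1/2}
 \le e^{C(d+u\norm{\grad f(y)}^2)} .
\]
The claim follows from
$\E e^{\theta\norm{\Gamma_l}^2}\le\E[\Lambda^2]^{1/2}\,
\E[e^{2\theta\norm\Gamma^2}]^{1/2}$ with $\theta=c/(\eta^2L^2u)$.
\end{proof}

\begin{lemma}\label{lem:strong}
Assume \eqref{eq:step}. Start \eqref{eq:sgd} and \eqref{eq:ld} at the same point
$y$, and couple them by $\sqrt\eta\,W_k=B_{(k+1)\eta}-B_{k\eta}$. If $l\ge1$ and
$l\eta\le s\le m\eta$, then
\begin{align}
 \frac{\norm{x_l-X_{l\eta}}^2}{l\eta}
 &\in\SE\Big(C(\eta^2L^2+\eta\sigma^2),\;
 C\eta^2L^2\big(d+s\norm{\grad f(y)}^2\big)+C\eta\sigma^2\Big),\label{eq:strong}\\
 s\norm{\grad f(x_l)}^2&\in\SE\Big(C,\;C\big(d+s\norm{\grad f(y)}^2\big)\Big).
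 \label{eq:gradmom}
\end{align}
\end{lemma}
\begin{proof}
Suppose that $\norm{E_i}\le\norm{A_i}+\eta L\sum_{k<i}\norm{E_k}$ for all
$i\le l$. Since $l\eta L\le1/10$, the discrete Gr\"onwall inequality gives
\begin{equation}\label{eq:gron}
 \norm{E_l}^2\le2\norm{A_l}^2+\frac2l\sum_{i<l}\norm{A_i}^2 .
\end{equation}
The hypothesis holds for $E_i=x_i-X_{i\eta}$ and
$A_i=\Gamma_i-\eta\sum_{k<i}e_k$. Thus \eqref{eq:strong} follows from
\eqref{eq:gron}, Lemma~\ref{lem:quad} and \eqref{eq:noise}.

It also holds for $E_i=x_i-y$ and
$A_i=-i\eta\grad f(y)-\eta\sum_{k<i}e_k+\sqrt2B_{i\eta}$. As $\eta\sigma^2\le1$,
this gives
$\norm{x_l-y}^2/s\in\SE(C,C(d+s\norm{\grad f(y)}^2))$. We obtain
\eqref{eq:gradmom} from
$s\norm{\grad f(x_l)}^2\le2s\norm{\grad f(y)}^2+\norm{x_l-y}^2/s$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
We replace steps of the algorithm by the diffusion, starting from the end and
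doubling their number each time. Let $i_0=0$ and $i_p=\min\{2^{p-1},j\}$ for
$p\ge1$. Let $J$ be the first index with $i_J=j$, so that
$J\le C\log(2+1/(\eta L))$. Define
\[
 \mu_p=\delta_xP^{\,j-i_p}Q_{i_p\eta},\qquad q=4J+1 .
\]
Then $\mu_0=\delta_xP^j$ and $\mu_J=\delta_xQ_s$. By \eqref{eq:step}, the
quantity $q^2(\eta^2L^2+\eta\sigma^2)\le C\omega$ is as small as we need. Put
\[
 \Phi(y)=\eta^2L^2\big(d+s\norm{\grad f(y)}^2\big)+\eta\sigma^2 .
\]
We claim that
\begin{equation}\label{eq:link}
 N_q(\mu_p|\mu_{p+1})^q\le e^{Cq^2\Phi(x)}\qquad\text{for }0\le p<J .
\end{equation}
Both measures begin with $j-i_{p+1}$ steps of the algorithm. We condition on the
point $y$ reached after those steps.

For $p\ge1$, let $i=i_p$ and $l=i_{p+1}-i_p\le i$. We use the coupling of
Lemma~\ref{lem:strong}. Joint convexity, Lemma~\ref{lem:harnack} and
\eqref{eq:strong} give
\[
 N_q\big(\delta_yP^lQ_{i\eta}\,\big|\,\delta_yQ_{l\eta}Q_{i\eta}\big)^q
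 \le\E\exp\Big(\frac{q^2\norm{x_l-X_{l\eta}}^2}{i\eta}\Big)\le e^{Cq^2\Phi(y)} .
\]

For $p=0$, we condition also on the batch, whose gradient is $g=\grad f(y)+e$.
The step of the algorithm is the value at time $\eta$ of $Y_t=y-tg+\sqrt2B_t$,
and for $t\le\eta$,
\[
 \norm{g-\grad f(Y_t)}\le2\norm e+\eta L\norm{\grad f(y)}+\sqrt2L\norm{B_t}.
\]
We apply Lemma~\ref{lem:girsanov} with exponent $1-q$, and then data processing,
joint convexity over the batch, and \eqref{eq:noise}. This gives
\[
 N_q(\delta_yP\,|\,\delta_yQ_\eta)^q
 \le\E\exp\Big(q^2\int_0^\eta\norm{g-\grad f(Y_t)}^2dt\Big)\le e^{Cq^2\Phi(y)} .
\]

In both cases we average over $y$ by joint convexity. Then \eqref{eq:gradmom},
applied to the algorithm started at $x$, proves \eqref{eq:link}.

It remains to chain these bounds. Let $q'=q/(q-1)=1+1/(4J)$. For $\phi\ge0$ and
$a\ge1$, H\"older's inequality and $N_q\ge1$ give
\[
 \norm\phi_{L^a(\mu_p)}\le N_q(\mu_p|\mu_{p+1})\,\norm\phi_{L^{aq'}(\mu_{p+1})} .
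\]
Since $(q')^J\le e^{1/4}<4/3$, we obtain
$\int\phi\,d\mu_0\le e^{CJq\Phi(x)}\norm\phi_{L^{4/3}(\mu_J)}$. By duality,
$N_4(\mu_0|\mu_J)\le e^{CJ^2\Phi(x)}$. The lemma follows from the definition of
$\omega$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:comp}]
Let $i$ be the index at which the datasets differ. Put $\pi=b/n$ and
$\varrho=G\sqrt\eta/b\le1/a$. We first consider one step from a fixed point. For
$b<n$, a uniform batch can be drawn as follows. Choose a uniform batch that
avoids $i$ and a uniform element of it, and replace that element by $i$ with
probability $\pi$. We condition on the first two choices. After a translation and
a scaling, the two one-step laws are
\[
 A=(1-\pi)\Gsn(0,I)+\pi\Gsn(u,I),\qquad A'=(1-\pi)\Gsn(0,I)+\pi\Gsn(u',I),
\]
with $\norm u,\norm{u'},\norm{u-u'}\le\varrho$. For $b=n$ the same holds with
$u'=0$.

Let $\zeta$ be the logarithm of the density of $\Gsn(u,I)$ with respect to
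$\Gsn(u',I)$. Let $\zeta'$ be that of $\Gsn(u',I)$ with respect to $\Gsn(0,I)$.
Under each component of $A'$, both are Gaussian, with standard deviation at most
$\varrho$ and mean $\mathcal O(\varrho^2)$. The ratio $v=dA/dA'$ satisfies
\[
 v\le e^{|\zeta|},\qquad|v-1|\le\pi e^{|\zeta'|}\,|e^\zeta-1| .
\]
Hence $\E_{A'}|v-1|^8\le(C\pi\varrho)^8$, and
$\E_{A'}(1\vee v)^{2a}\le C$ because $a\varrho\le1$. By \eqref{eq:taylor} and the
Cauchy--Schwarz inequality, $\E_{A'}v^a\le1+Ca^2\pi^2\varrho^2$. Both
$\E_{A'}|v-1|^8$ and $\E_{A'}v^a$ are jointly convex in $(A,A')$, so their bounds
persist when we remove the conditioning.

Let $Z_k$ be the likelihood ratio of the first $k$ steps. It is a martingale
under the run on $S'$. Note that $l\pi^2\varrho^2=t$. Iterating the one-step
bounds gives, for $k\le l$,
\[
 \E Z_k^a\le e^{Ca^2t},\qquad\norm{Z_k-Z_{k-1}}_8\le C\pi\varrho\,e^{Ct}.
\]
The Burkholder and Minkowski inequalities then give
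$\norm{Z_l-1}_8^2\le C\sum_{k\le l}\norm{Z_k-Z_{k-1}}_8^2\le Cte^{Ct}$. Since
$w=\E[Z_l\,|\,x_l]$, Jensen's inequality finishes the proof.
\end{proof}

\section{Useful Lemmas}\label{sec:useful}

\begin{lemma}[Moments of the Girsanov density]\label{lem:girsanov}
Consider two diffusions on $[0,T]$ with the same starting point, noise
$\sqrt2\,dB_t$, and Lipschitz drifts $g_0$ and $g_1$. Let $Y$ be the first, and
let $\Lambda$ be the density of the law of the second with respect to the law of
$Y$. For every real $p$,
\[
 \E[\Lambda^p]\le\Big(\E\exp\Big(\frac{2p^2-p}2
 \int_0^T\norm{g_1(Y_t)-g_0(Y_t)}^2dt\Big)\Big)^{1/2}.
\]
\end{lemma}
\begin{proof}
By Girsanov's theorem, $\Lambda=\exp(U-\langle U\rangle/2)$ for a continuous
local martingale $U$ with
$\langle U\rangle=\frac12\int_0^T\norm{g_1(Y_t)-g_0(Y_t)}^2dt$. Write
$\Lambda^p=e^{pU-p^2\langle U\rangle}\,e^{(p^2-p/2)\langle U\rangle}$ and apply
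the Cauchy--Schwarz inequality. The square of the first factor has expectation at
most one.
\end{proof}

\begin{lemma}[Harnack inequality, cf.\ \cite{Wan97}]\label{lem:harnack}
For $q>1$ and $0<t\le1/L$,
\[
 R_q(\delta_xQ_t|\delta_yQ_t)\le q\norm{x-y}^2/t .
\]
\end{lemma}
\begin{proof}
Let $X$ solve \eqref{eq:ld} from $x$. The process $X_s+(1-s/t)(y-x)$ starts at
$y$ and ends at $X_t$. It solves \eqref{eq:ld} with an additional drift of norm
at most $\delta=2\norm{x-y}/t$. By Girsanov's theorem, the R\'enyi divergence of
its law from that of the diffusion started at $y$ is at most $qt\delta^2/4$. The
claim follows by data processing.
\end{proof}

\begin{lemma}[From \cite{BL97}]\label{lem:conc}
Let $\nu$ satisfy \ref{eq:PI}. If $\psi$ is $\lambda^{-1/2}$-Lipschitz and
$\int\psi\,d\nu=0$, then $\int e^\psi d\nu\le3$.
\end{lemma}

\end{document}
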